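\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf From Oscillation to Max-Cut: The Features Selected by Gradient Descent in the Periodic Phase of Quadratic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a large constant step-size, gradient descent drives a two-layer network with quadratic activation into a periodic phase, where every minimizer is unstable. We ask what the hidden layer learns there. For orthogonal inputs, the feature vector of each sample never leaves its initial line. We show that arbitrarily weak correlations change the answer. For weakly correlated inputs and step-sizes inside the period-2 window, gradient descent converges from almost every initialization in the non-divergent range to a 2-cycle. If the network is wide enough, the features on this cycle \emph{exactly solve the Goemans--Williamson Max-Cut relaxation} for a reweighted Gram matrix of the inputs. Samples below their own stability threshold are fitted without error. For generic data, the features of the other $k$ samples collapse to dimension at most $\sqrt{2k}$, and their Gram matrix remembers only $k$ bits of the initialization. The admissible correlation does not depend on the sample size, width or dimension. For arbitrary linearly independent inputs, the Max-Cut characterization still holds whenever a wide network converges to a cycle that reverses no feature. We also compute the limit of the ergodically averaged predictor.
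\end{abstract}

\section{Introduction}
Neural networks are commonly trained by gradient descent with step-sizes too large for the classical descent lemma \citep{cohen}. The step-size then affects which model is learned. As long as some minimizers remain stable, this effect is usually described as a preference for flat minimizers \citep{arora,damian}. Once every minimizer is unstable, the iterates keep oscillating, and much less is known about the model they select.

Quadratic regression is a natural place to study this regime. \citet{source} considered a two-layer network with quadratic activation and hidden weights $\U$. They showed that for orthogonal inputs $X_1,\dots,X_n$, the rescaled residual of sample $i$ evolves under the cubic map
\[
f_{a_i}(z)=z\big((z+a_i)(z-2)+1\big),
\]
where $a_i$ is proportional to the step-size and to the label $y_i$. As $a_i$ grows, the residual passes through monotonic, catapult, periodic, chaotic and divergent phases. The periodic phase begins at $a_i=1$. For prediction in the oscillating phases, they proposed averaging along the trajectory.

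The residuals record only the \emph{lengths} of the feature vectors $\U^\top X_i$. Predictions at new inputs also depend on the \emph{angles} between these vectors. With orthogonal inputs each step merely rescales each feature vector, so one periodic orbit of the residuals corresponds to a continuum of periodic orbits of the network. Such a continuum should not survive a perturbation of the data. This suggests our question: \emph{which angles does the periodic phase select when the inputs are not exactly orthogonal?}

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 1.} For weakly correlated inputs, we prove \emph{global} convergence to a 2-cycle, with any number $k$ of samples beyond the threshold $a_i=1$. Exactly these samples oscillate. Their feature directions, signed by their residuals, solve a Max-Cut semidefinite program whose edge weights are the input correlations times the oscillation amplitudes. For generic data, width about $\sqrt{2k}$ suffices, and the solution does not depend on the initialization. See Theorem~\ref{thm:main}.
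\end{tcolorbox}

Weak correlation is needed for the convergence proof. The semidefinite program itself comes from an exact identity, which involves no expansion in the correlations.

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 2.} For \emph{arbitrary} linearly independent inputs and any step-size, a 2-cycle of a wide network that reverses no feature is either unstable or solves the Max-Cut program (Theorem~\ref{thm:exact} and Lemma~\ref{lem:wide}). In the latter case it has the smallest gradient norm among all networks with the same training predictions (Theorem~\ref{thm:net}). We deduce formulas for the averaged predictor (Corollary~\ref{cor:avg}).
\end{tcolorbox}

\subsection{Related works}
\textbf{Specific models.} The closest work is \citet{source}, whose theory requires orthogonal inputs. \citet{chenbruna} proved convergence to a 2-cycle for a scalar quartic and for a single neuron. \citet{ghosh} described 2-cycles of deep linear networks with stationary singular vectors, where the singular values decouple. \citet{hofmann} records the scalar 2-cycle and its stability window $1<a<\sqrt5-1$, and shows in several solvable models that oscillations drive balancing and alignment. \citet{mac1} and \citet{mac2} proved convergence to 2-cycles in overparameterized least squares. Their results concern initializations near the flattest minimizers, step-sizes slightly above the threshold, and oscillation along one direction. Our result is global and allows arbitrarily many interacting unstable directions. Its selection rule is also different from flatness (Section~\ref{sec:graph}). We know of no earlier characterization of the cycles of gradient descent by a semidefinite program.

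\textbf{General results.} \citet{litman} introduced the \emph{edge coupling}, a function of two consecutive iterates whose critical points are the fixed points and 2-cycles. \citet{regis} showed by a homotopy that its Hessian has balanced inertia at a linearly stable cycle; see also \citet{mackay}. We use this function, and Lemma~\ref{lem:index} is Regis's argument adapted to degenerate cycles. Two-step energies of this type are Lyapunov functions for symmetric iterated-map networks with monotone activations \citep{marcus}. Ours decreases only inside an invariant cone. \citet{barrett} found by backward error analysis that small steps implicitly penalize the gradient norm. Theorem~\ref{thm:net} is an exact large-step counterpart. Almost sure avoidance of unstable orbits follows the method of \citet{lee} and \citet{ahn}.

\textbf{Semidefinite programming.} The Max-Cut relaxation is that of \citet{gw}. Rank bounds of order $\sqrt{2k}$ go back to \citet{barvinok} and \citet{pataki}. We borrow two ideas from the analysis of factorized programs \citep{bm,bvb}: testing optimality in an unused column, and counting dimensions to show that such a column exists. Those works descend on the semidefinite objective itself. Here the algorithm is given only a regression loss.

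\section{Analyzing a system of coupled cubic maps}\label{sec:system}
\textbf{Notations and definitions.} The rows of $V\in\R^{n\times m}$ are $v_1,\dots,v_n$, and similarly for other matrices. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. For an index set $S$, the symbols $V_S$ and $K_{SS}$ denote submatrices. The $t$-th iterate of a map $F$ is $F^t$. ``Null'' and ``almost every'' refer to Lebesgue measure.

Fix a positive definite $K\in\R^{n\times n}$ and $b\in(0,\infty)^n$, and put $a_i=K_{ii}b_i$. We study the iteration $V_{t+1}=F(V_t)$, where
\begin{equation}\label{eq:F}
F(V)=V-KW,\qquad w_i=z_iv_i,\qquad z_i=|v_i|^2-b_i .
\end{equation}
In Section~\ref{sec:app}, $K$ will be the Gram matrix of the inputs, $v_i$ a rescaled feature vector and $z_i$ a rescaled residual. If $K$ is diagonal, each $v_i$ stays on its initial line and $K_{ii}z_i$ evolves under $f_{a_i}$.

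\begin{definition}
A \emph{cycle} is a pair $(V,V')$ with $F(V)=V'$ and $F(V')=V$; we allow $V=V'$. An orbit converges to the cycle if $V_{2t}\to V$. The cycle is \emph{unstable} if $D(F^2)(V)$ has an eigenvalue of modulus greater than $1$. It is \emph{regular} if it reverses no feature, meaning $\ip{v_i}{v_i'}>0$ for all $i$. Its \emph{oscillating set} is $S=\{i:z_i\ne0\}$.
\end{definition}

\begin{definition}
For a regular cycle and $i,j\in S$, define the \emph{amplitudes} $\omega_i=|w_i|$ and the cosines $G_{ij}=\ip{w_i}{w_j}/(\omega_i\omega_j)$. We call it a \emph{Max-Cut cycle} if $G$ solves
\begin{equation}\label{eq:sdp}
\max\Big\{\frac12\sum_{i,j\in S,\ i<j}K_{ij}\,\omega_i\omega_j\,(1-\tilde G_{ij})\ :\ \tilde G\succeq0,\ \ \tilde G_{ii}=1\text{ for all }i\in S\Big\}.
\end{equation}
\end{definition}
Thus $G_{ij}$ is the cosine between $v_i$ and $v_j$, multiplied by the sign of $z_iz_j$. The edge weights in \eqref{eq:sdp} may have either sign.

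\textbf{Selection of cycles.} Our first result places no restriction on $K$ or $b$.

\begin{theorem}\label{thm:exact}
Let $m>n$. For almost every $V_0$, if the orbit converges to a regular cycle, then this is a Max-Cut cycle and $S\subseteq\{i:a_i>1\}$.
\end{theorem}

For the main result we take $K_{ii}=1$, so that $b=a$, and set
\[
\epsilon=\max_i\sum_{j\ne i}|K_{ij}|,\qquad A_\gamma=[\gamma,1-\gamma]\cup[1+\gamma,\sqrt5-1-\gamma],\qquad \Omega=\{V:\max_i z_i\le2-\gamma\}.
\]
Up to the margin $\gamma$, the set $\Omega$ is the full range of initializations that do not diverge when $K=I$. We call $(K,a)$ \emph{generic} if $((K_{ij})_{i<j},a)$ lies outside the null set of Lemma~\ref{lem:generic}.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,\frac1{10})$ there are $\epsilon_0,C>0$, depending only on $\gamma$, with the following property. Suppose $\epsilon\le\epsilon_0$, $m\ge2$ and $a_i\in A_\gamma$ for all $i$. Let $k$ be the number of indices with $a_i>1$. Then the following holds for almost every $V_0\in\Omega$.
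\begin{enumerate}[label=(\roman*),noitemsep]
\item The orbit converges to a regular cycle with $S=\{i:a_i>1\}$. In particular, $z_i\to0$ whenever $a_i<1$.
\item Suppose that $m>n$, or that $(K,a)$ is generic and $m(m+1)/2>k$. Then the limit is a Max-Cut cycle. Its amplitudes depend only on $(K,a)$ and satisfy $|\omega_i-\sqrt{a_i-1}|\le C\epsilon$.
\item If $(K,a)$ is generic and $m(m+1)/2>k$, then $G$ depends only on $(K,a)$, and $\rank G\le\sqrt{2k}$.
\end{enumerate}
\end{theorem}

Part (iii) fails for $K=I$, where every $|G_{ij}|$ is fixed by the initialization. Part (i) says that a second neuron is enough to shield the stable samples from the oscillation. For $m=1$ and generic data, Lemma~\ref{lem:generic}(iii) shows that on a regular cycle every sample oscillates as soon as one does.

The theorems rest on three lemmas. The first finds a candidate dual certificate for \eqref{eq:sdp} in the cycle equations. The second shows that stability makes the certificate feasible. The third gives convergence.

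\begin{lemma}\label{lem:structure}
For a regular cycle put $\Delta=V-V'$, $\delta_i=|\Delta_i|$ and $p_i=\ip{v_i}{v_i'}$, and define
\[
P=\diag(p_i)_{i\in S},\qquad N=K_{SS}-P^{-1}.
\]
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $i\notin S$, then $z_i'=0$. If $i\in S$, then $v_i'$ is a positive multiple of $v_i$, $\delta_i>0$, $p_i=b_i-\delta_i^2$ and $w_i=p_i\Delta_i$. Moreover $NW_S=0$.
\item If $N\succeq0$, the cycle is a Max-Cut cycle, and $K_{ii}\delta_i^2\le a_i-1$ for $i\in S$. Equality holds if and only if $K_{ij}=0$ for all other $j\in S$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:wide}
If $m>n$, every regular cycle with $N\not\succeq0$ is unstable.
\end{lemma}

\begin{lemma}\label{lem:conv}
In the setting of Theorem~\ref{thm:main}, almost every orbit in $\Omega$ converges to a regular cycle that is not unstable. Every $i$ with $a_i>1$ lies in $S$ and satisfies $\delta_i^2\ge\frac23(a_i-1)$.
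\end{lemma}

\textbf{The ends of the window.} Theorem~\ref{thm:main} needs a margin above $a=1$. Beyond $a=\sqrt5-1$ the weights need not approach a periodic orbit of any period.

\begin{prop}\label{prop:sharp}
Let $K_{ii}=1$ and $a_i=a$ for all $i$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $n=2$, $m\ge3$ and $1<a\le1/(1-|K_{12}|)$, then the conclusion of Theorem~\ref{thm:main}(i) fails for almost every $V_0$.
\item Let $n=3$, $m=2$ and $K_{ij}=(-1)^{i-j}\rho$ for $i\ne j$. Fix $a>\sqrt5-1$ sufficiently close to $\sqrt5-1$. For all sufficiently small $\rho>0$ outside a countable set, there is a nonempty open set of $V_0$ for which $V_tV_t^\top$ is asymptotically 4-periodic but $V_t$ is not asymptotically periodic.
\end{enumerate}
\end{prop}
In (ii) the averaged interaction between samples becomes asymmetric, and the features rotate forever. This mechanism is known for non-reciprocally coupled oscillators \citep{fruchart}.

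\section{Applications to quadratic networks}\label{sec:app}
\subsection{Example 1: Two-layer network with correlated inputs}
The network of \citet{source} has hidden weights $\U\in\R^{d\times m}$, with
\[
g(\U;X)=\frac{|\U^\top X|^2}{\sqrt m\,d},\qquad \ell(\U)=\frac1{2n}\sum_{i=1}^n\big(g(\U;X_i)-y_i\big)^2 .
\]
We assume that $\X=(X_1,\dots,X_n)^\top$ has linearly independent rows and that $y_i>0$.

\begin{theorem}\label{thm:net}
Run gradient descent on $\ell$ with step-size $\eta$, and define
\[
c=\frac{2\eta}{\sqrt m\,dn},\qquad K=\X\X^\top,\qquad b_i=cy_i,\qquad V_t=\Big(\frac{c}{\sqrt m\,d}\Big)^{1/2}\X\U^{(t)}.
\]
\begin{enumerate}[label=(\roman*),noitemsep]
\item We have $V_{t+1}=F(V_t)$, and Theorems~\ref{thm:exact} and \ref{thm:main} hold with ``almost every'' referring to $\U^{(0)}$. If $V_t$ converges to a cycle, then $(\U^{(2t)},\U^{(2t+1)})$ converges to a pair $(\U,\U')$.
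\item If the limit is a Max-Cut cycle, then
\[
\|\nabla\ell(\U)\|=\min\big\{\|\nabla\ell(\tilde\U)\|:\ g(\tilde\U;X_i)=g(\U;X_i)\text{ for all }i\big\},
\]
and the same holds for $\U'$.
\end{enumerate}
\end{theorem}

Here $a_i=c|X_i|^2y_i$ is exactly the parameter of \citet{source}. The value $1.2$ used for the periodic phase in their experiments lies in our window. For independent uniform unit inputs, a union bound gives $\epsilon\le\epsilon_0$ with probability at least $1-n^2\exp(-d\epsilon_0^2/(2n^2))$.

\subsection{Example 2: Inputs that encode a graph}\label{sec:graph}
Let $K=I+\rho E$, where $E$ is the adjacency matrix of a graph and $\rho>0$ is small. Take $a_i=1.2$ for all $i$ and $m>n$. By Theorem~\ref{thm:main}(ii), the edge weights in \eqref{eq:sdp} agree up to a factor $1+O(\epsilon)$. Hence $G$ attains a fraction $1-O(\epsilon)$ of the Goemans--Williamson value of the unweighted graph. If the graph is vertex-transitive, uniqueness forces equal amplitudes, and $G$ attains that value exactly. If it is connected and bipartite, all features become collinear, however wide the network is.

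A single edge already separates this bias from flatness. At an interpolating network the largest Hessian eigenvalue is $2/\eta$ times that of the matrix $(K_{ij}\ip{v_i}{v_j})_{ij}$. For two samples with features at angle $\varphi$, it equals $\frac{2a}{\eta}(1+\rho|\cos\varphi|)$. The periodic phase therefore selects the angle of the \emph{sharpest} interpolants.

\subsection{The limit of ergodic trajectory averaging}
The averaged predictor of \citet{source} has the limit $\hat y(X)=\lim_{t}\frac1t\sum_{s\le t}g(\U^{(s)};X)$.

\begin{cor}\label{cor:avg}
For almost every initialization, the limit cycles above satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item In the setting of Theorem~\ref{thm:exact} or Theorem~\ref{thm:main}(ii), $\hat y(X_i)=y_i$ for $i\notin S$. For $i\in S$,
\[
\hat y(X_i)=y_i-\tfrac12g(\U-\U';X_i)\ \ge\ \frac{1+a_i}{2a_i}\,y_i,
\]
with equality if and only if $X_i$ is orthogonal to all other oscillating inputs.
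\item In the setting of Theorem~\ref{thm:main}(iii), let $\sigma_i=\operatorname{sign}z_i$ and $\tau_i=(4a_i-3\delta_i^2)^{1/2}$. Then
\[
\hat y\Big(\sum_{i\in S}\alpha_iX_i\Big)=\frac1{4c}\sum_{i,j\in S}\alpha_i\alpha_j\,(\delta_i\delta_j+\sigma_i\sigma_j\tau_i\tau_j)\,G_{ij}.
\]
The right-hand side depends on the initialization only through the $k$ signs $\sigma_i$.
\end{enumerate}
\end{cor}
So averaging underestimates every oscillating label, and orthogonal inputs are the worst case. On these samples the bias is removed by adding half the output of the network whose weights are the last gradient step.

\section{Conclusion}
In the period-2 window, oscillation turns weak correlations between the inputs into a force on the hidden features, and the features settle at a solution of a Max-Cut relaxation. This is invisible for exactly orthogonal data.

Our constant $\epsilon_0$ comes from a compactness argument and is not explicit. We prove no convergence rate, so we make no claim about gradient descent as an efficient solver. For strongly correlated inputs, Theorem~\ref{thm:exact} describes the regular limit cycles but does not assert convergence. The case $n>d$ and the features in the chaotic phase remain open.

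\begin{thebibliography}{99}\small
\bibitem[Absil et~al.(2005)]{ama} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16:531--547, 2005.
\bibitem[Ahn et~al.(2022)]{ahn} K. Ahn, J. Zhang, and S. Sra. Understanding the unstable convergence of gradient descent. In \emph{ICML}, 2022.
\bibitem[Arora et~al.(2022)]{arora} S. Arora, Z. Li, and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. In \emph{ICML}, 2022.
\bibitem[Barrett and Dherin(2021)]{barrett} D. Barrett and B. Dherin. Implicit gradient regularization. In \emph{ICLR}, 2021.
\bibitem[Barvinok(1995)]{barvinok} A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.
\bibitem[Block and Franke(1983)]{bf} L. Block and J. E. Franke. The chain recurrent set for maps of the interval. \emph{Proc. Amer. Math. Soc.}, 87:723--727, 1983.
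\bibitem[Boumal et~al.(2016)]{bvb} N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. In \emph{NeurIPS}, 2016.
\bibitem[Burer and Monteiro(2003)]{bm} S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.}, 95:329--357, 2003.
\bibitem[Chen and Bruna(2023)]{chenbruna} L. Chen and J. Bruna. Beyond the edge of stability via two-step gradient updates. In \emph{ICML}, 2023.
\bibitem[Chen et~al.(2023)]{source} X. Chen, K. Balasubramanian, P. Ghosal, and B. Agrawalla. From stability to chaos: Analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
\bibitem[Cohen et~al.(2021)]{cohen} J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. In \emph{ICLR}, 2021.
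\bibitem[Damian et~al.(2023)]{damian} A. Damian, E. Nichani, and J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In \emph{ICLR}, 2023.
\bibitem[de~Melo and van Strien(1993)]{dmvs} W. de Melo and S. van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.
\bibitem[Fruchart et~al.(2021)]{fruchart} M. Fruchart, R. Hanai, P. Littlewood, and V. Vitelli. Non-reciprocal phase transitions. \emph{Nature}, 592:363--369, 2021.
\bibitem[Ghosh et~al.(2025)]{ghosh} A. Ghosh, S. M. Kwon, R. Wang, S. Ravishankar, and Q. Qu. Learning dynamics of deep linear networks beyond the edge of stability. arXiv:2502.20531, 2025.
\bibitem[Goemans and Williamson(1995)]{gw} M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42:1115--1145, 1995.
\bibitem[Guckenheimer and Holmes(1983)]{gh} J. Guckenheimer and P. Holmes. \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.
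\bibitem[Hofmann(2026)]{hofmann} T. Hofmann. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
\bibitem[Lee et~al.(2016)]{lee} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. In \emph{COLT}, 2016.
\bibitem[Litman(2026)]{litman} E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
\bibitem[MacDonald et~al.(2025)]{mac1} L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, and R. Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.
\bibitem[MacDonald and Vidal(2026)]{mac2} L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
\bibitem[MacKay and Meiss(1983)]{mackay} R. S. MacKay and J. D. Meiss. Linear stability of periodic orbits in Lagrangian systems. \emph{Phys. Lett. A}, 98:92--94, 1983.
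\bibitem[Marcus and Westervelt(1989)]{marcus} C. M. Marcus and R. M. Westervelt. Dynamics of iterated-map neural networks. \emph{Phys. Rev. A}, 40:501--504, 1989.
\bibitem[Pataki(1998)]{pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.
\bibitem[Regis(2026)]{regis} E. Regis. Variational structure at the edge of stability. arXiv:2608.21660, 2026.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}
\subsection{Proofs of results in Section~\ref{sec:system}}
Let $L(V)=\frac14\sum_iz_i^2$, so that $W=\nabla L(V)$. The Hessian of $L$ acts on row $i$ by $z_iI+2v_iv_i^\top$. We write $n_+(Q)$ and $n_-(Q)$ for the numbers of positive and negative eigenvalues of a quadratic form $Q$.

\subsubsection*{Cycles for arbitrary $K$}
\begin{proof}[Proof of Lemma~\ref{lem:structure}]
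The two updates give $\Delta=KW=-KW'$, so $z_iv_i=-z_i'v_i'$. By regularity $v_i,v_i'\ne0$, so $z_i=0$ if and only if $z_i'=0$. For $i\in S$ we get $v_i=xs$ and $v_i'=x's$, with $|s|=1$ and $x,x'>0$. Dividing $x^3-b_ix=-(x'^3-b_ix')$ by $x+x'$ gives
\begin{equation}\label{eq:ellipse}
b_i=x^2-xx'+x'^2,\qquad z_i=x'(x-x'),\qquad z_i'=x(x'-x).
\end{equation}
Hence $x\ne x'$, $p_i=xx'=b_i-\delta_i^2$ and $w_i=p_i\Delta_i$. Since $W$ vanishes outside $S$, we have $P^{-1}W_S=\Delta_S=K_{SS}W_S$. This proves (i).

For any feasible $\tilde G$,
\[
\sum_{i,j\in S}K_{ij}\omega_i\omega_j\tilde G_{ij}=\sum_{i,j\in S}N_{ij}\omega_i\omega_j\tilde G_{ij}+\sum_{i\in S}\omega_i^2/p_i .
\]
If $N\succeq0$, the first sum on the right is nonnegative, and it vanishes at $G$ because $NW_S=0$. So $G$ minimizes the left side, which is equivalent to \eqref{eq:sdp}. The inequality $N_{ii}\ge0$ reads $K_{ii}\delta_i^2\le a_i-1$. If $N_{ii}=0$, row $i$ of $N$ vanishes. Conversely, if its off-diagonal entries vanish, then $N_{ii}w_i=0$ and so $N_{ii}=0$.
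\end{proof}

\begin{lemma}\label{lem:index}
Let $(V,V')$ be a cycle, $H=\nabla^2L(V)$ and $H'=\nabla^2L(V')$. Let $\mathcal Y\subseteq\R^{n\times m}$ be a subspace invariant under $H$, $H'$ and left multiplication by $K$. If the form
\[
Q(\xi,\xi')=\ip{\xi}{H\xi}+\ip{\xi'}{H'\xi'}-\ip{\xi-\xi'}{K^{-1}(\xi-\xi')}
\]
on $\mathcal Y\times\mathcal Y$ has $n_-(Q)>\dim\mathcal Y$, then the cycle is unstable.
\end{lemma}
\begin{proof}
Let $Q_\lambda=Q+2(\lambda-1)\ip{\xi}{K^{-1}\xi'}$. For large $\lambda$ we have $n_+(Q_\lambda)=n_-(Q_\lambda)=\dim\mathcal Y$. So an eigenvalue of $Q_\lambda$ vanishes at some $\lambda>1$. A nonzero kernel vector satisfies $(I-KH)\xi=\lambda\xi'$ and $(I-KH')\xi'=\lambda\xi$. Thus $\lambda^2$ is an eigenvalue of $D(F^2)(V)=(I-KH')(I-KH)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
Choose a unit vector $\mathbf e\in\R^m$ orthogonal to the rows of $V$. It is also orthogonal to the rows of $V'=(I-K\diag(z))V$. Take $\mathcal Y=\{\alpha\mathbf e^\top:\alpha\in\R^n\}$, on which $H=\diag(z)$ and $H'=\diag(z')$. For $i\in S$, \eqref{eq:ellipse} gives the identity
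\begin{equation}\label{eq:square}
z_i\alpha_i^2+z_i'\alpha_i'^2=p_i(\alpha_i-\alpha_i')^2-(x'\alpha_i-x\alpha_i')^2 .
\end{equation}
The two linear forms on the right are independent, since $x\ne x'$. Let $\hat P$ be $P$ padded with zeros to size $n$. Then
\[
n_-(Q)=|S|+n_+(K^{-1}-\hat P)=n+n_+\big((K_{SS})^{-1}-P\big).
\]
The second equality holds because the $S^c$ block of $K^{-1}$ is positive definite and has Schur complement $(K_{SS})^{-1}$. If $K_{SS}\not\succeq P^{-1}$, then $(K_{SS})^{-1}\not\preceq P$. Hence $n_-(Q)>n$, and Lemma~\ref{lem:index} applies.
\end{proof}

\begin{lemma}\label{lem:null}
Preimages of null sets under $F$ are null. The set of $V_0$ whose orbit converges to an unstable cycle is null.
\end{lemma}
\begin{proof}
The polynomial $\det DF$ equals $\det(I+K\diag(b))^m>0$ at $0$. So $F$ is a local diffeomorphism outside a null set, which gives the first claim.

Let $(V,V')$ be unstable and $\Lambda=D(F^2)(V)$. Split the space as $E^u\oplus E^{cs}$, according to whether the eigenvalues have modulus greater than $1$ or not. Choose $\kappa>0$ and norms such that $\Lambda$ multiplies lengths by at least $1+3\kappa$ on $E^u$ and by at most $1+\kappa$ on $E^{cs}$. On a small closed ball around $V$, the Lipschitz constant of $F^2-\Lambda$ is as small as we wish.

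Suppose two $F^2$-orbits stay in this ball and their difference satisfies $|\xi^u|>|\xi^{cs}|$. Then this inequality persists and $|\xi^u|$ grows geometrically, which is impossible. So the closed set of points whose $F^2$-orbit stays in the ball meets each translate of $E^u$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all points of unstable cycles, and the first claim finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemmas~\ref{lem:null} and \ref{lem:wide}, a regular limit cycle has $N\succeq0$ for almost every $V_0$. Apply Lemma~\ref{lem:structure}(ii), recalling that $\delta_i>0$ on $S$.
\end{proof}

\subsubsection*{Global convergence}
We now assume the setting of Theorem~\ref{thm:main}. All constants depend only on $\gamma$, the value of $C$ may change from line to line, and $\epsilon_0$ is chosen last. The operator norm of $K-I$ is at most $\epsilon$.

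Let $T$ be the map \eqref{eq:F} with $K=I$. It acts on the length of row $i$ by $h_{a_i}$, where
\[
h_a(r)=r\,|1+a-r^2|\quad\text{on}\quad J_a=[0,\sqrt{a+2-\gamma}\,].
\]
On $I_a=[0,\sqrt{1+a}\,]$ the maximum of $h_a$ is $R=2((1+a)/3)^{3/2}<0.9\sqrt{1+a}$. On the rest of $J_a$ we have $h_a(r)\le(1-\gamma)r$. Hence $h_a(J_a)\subseteq(1-\gamma)J_a$, and all periodic points lie in $I_a$. On $\Omega$ the rows of $F(V)-T(V)=-(K-I)W$ have length at most $C\epsilon$. So $F(\Omega)\subseteq\Omega$ for small $\epsilon_0$.

\begin{lemma}\label{lem:scalar}
Let $a\in A_\gamma$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The periodic points of $h_a$ in $J_a$ are $0$, $\sqrt a$ and, if $a>1$, the 2-cycle $r_\pm=\frac12(\sqrt{a+3}\pm\sqrt{a-1})$. The derivatives of $h_a^2$ there are $(1+a)^2$, $(1-2a)^2$ and $9-2(1+a)^2$, respectively.
\item For every $\theta>0$ there is $\nu=\nu(\gamma,\theta)>0$ with the following property. If $x_t\in J_a$ and $|x_{t+1}-h_a(x_t)|\le\nu$ for all $t$, then some periodic point $r$ satisfies $|x_t-h_a^t(r)|\le\theta$ for all large $t$.
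\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=h_a$. By Lemma~\ref{lem:structure}(i) with $n=m=1$, an orbit of period 2 satisfies $xx'=1$ and $(x-x')^2=a-1$. This forces $a>1$ and $\{x,x'\}=\{r_\pm\}$. The identities $r_+r_-=1$ and $r_+^2+r_-^2=1+a$ show that this is indeed an orbit, and the derivatives follow by direct computation. For $a<1$, Theorem~\ref{aux:1d}(i) excludes all other periods.

For $a>1$ the 2-cycle is attracting. On $I_a$ the Schwarzian derivative of $h$ is $-6(1+a+6r^2)/h'(r)^2<0$, and the only critical point is $r_c=\sqrt{(1+a)/3}<\sqrt a$. Let $\hat r<r_c$ satisfy $h(\hat r)=\sqrt a$. Then $h^2$ decreases on $[\hat r,r_c]$ and increases on $[r_c,\sqrt a]$.

Let $(\alpha,\beta)\subseteq(\hat r,\sqrt a)$ be the component of the basin of the cycle that contains $r_-$. The component of $r_+$ lies to the right of $\sqrt a$, and the endpoints of $I_a$ map to $0$. So $r_c\in(\alpha,\beta)$ by Theorem~\ref{aux:1d}(ii). The map $h^2$ sends $(\alpha,\beta)$ into itself and $\beta$ into $\{\alpha,\beta\}$. Since $h^2(\beta)>h^2(r_c)>\alpha$, we get $h^2(\beta)=\beta$, and therefore $\beta=\sqrt a$. The basin thus contains $h([r_c,\sqrt a))=(\sqrt a,R]$. Every periodic orbit other than the fixed points visits this interval, because $h(r)>r$ on $(0,\sqrt a)$. This proves (i).

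For (ii) we may assume that $\theta$ is small. We claim that for small $\nu$, every accumulation point of $(x_t)$ is within $\theta/2$ of a periodic point. Otherwise there are parameters $a_j\to a\in A_\gamma$ and sequences with errors $\nu_j\to0$, whose accumulation points $y_j$ converge to a point $y\in J_a$ that is not periodic for $h_a$. Take the part of the $j$-th sequence between two close visits to $y_j$, and project it onto $J_a$. This gives chains for $h_a$ from $y$ to $y$ with errors tending to $0$, contradicting Theorem~\ref{aux:1d}(iii).

So for large $t$ each $x_t$ is within $\theta$ of a periodic point $r_t$. The periodic points are uniformly separated and $h_a$ is uniformly Lipschitz. Hence $r_{t+1}=h_a(r_t)$ when $\theta$ and $\nu$ are small.
\end{proof}

A \emph{pattern} $r=(r_1,\dots,r_n)$ is a choice of a periodic point of each $h_{a_i}$. Let
\[
\mathcal N(r)=\{V\in\Omega:\ \big||v_i|-r_i\big|\le\theta\text{ for all }i\}.
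\]
On this set we use the coordinates $\chi_i(v_i)=v_i$ if $r_i=0$, and $\chi_i(v_i)=(|v_i|,v_i/|v_i|)$ otherwise. We sort them into three groups:
\begin{itemize}[noitemsep]
\item \emph{expanding}: $v_i$ when $r_i=0$, and $|v_i|$ when $r_i=\sqrt{a_i}>1$;
\item \emph{contracting}: the remaining lengths $|v_i|$;
\item \emph{neutral}: the directions $v_i/|v_i|\in\R^m$.
\end{itemize}
A pattern is \emph{attracting} if it has no expanding coordinate. For $V,\tilde V\in\mathcal N(r)$, let $\mathsf u,\mathsf s,\mathsf c$ be the Euclidean distances between their coordinates in the three groups. The sum $\mathsf d=\mathsf u+\mathsf s+\mathsf c$ is within constant factors of $\|V-\tilde V\|$.

By Lemma~\ref{lem:scalar}(i), we can fix $\kappa,\theta>0$ so that $T^2$ multiplies $\mathsf u$ by at least $1+\kappa$, multiplies $\mathsf s$ by at most $1-\kappa$, and preserves $\mathsf c$. For $r_i=0$ this uses that the derivative of $T^2$ on row $i$ is $(1+a_i)^2I+O(\theta^2)$. We also take $\theta$ so small that the following hold.
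\begin{enumerate}[label=(\alph*),noitemsep]
\item For attracting patterns, $|v_i|\ge\sqrt\gamma/2$ and $z_i\le\frac12$ on $\mathcal N(r)$. This is possible because $r_+^2-a=1-r_-^2<0.4$.
\item If $x,x'$ are within $\theta$ of $r_+,r_-$, then $x^2>a>x'^2$ and $(x-x')^2\ge\frac23(a-1)$.
\end{enumerate}

\begin{lemma}\label{lem:compare}
If $V,\tilde V,F^2(V),F^2(\tilde V)\in\mathcal N(r)$, then the distances after two steps satisfy
\[
\mathsf u^+\ge(1+\kappa)\mathsf u-C\epsilon\mathsf d,\qquad \mathsf s^+\le(1-\kappa)\mathsf s+C\epsilon\mathsf d,\qquad |\mathsf c^+-\mathsf c|\le C\epsilon\mathsf d .
\]
\end{lemma}
\begin{proof}
Call a map on $\Omega$ \emph{small} if its rows are bounded by $C\epsilon$ and it is $C\epsilon$-Lipschitz in the Frobenius norm. The map $F-T$ is small. If the first two derivatives of a map $\psi$ are bounded by $C$, then
\[
\big|[\psi(u+e)-\psi(u)]-[\psi(\tilde u+\tilde e)-\psi(\tilde u)]\big|\le C|e-\tilde e|+C|e|\,|u-\tilde u| .
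\]
We apply this row by row and sum the squares, so no factor of $n$ appears. With $\psi=T$ it shows that $F^2-T^2=(F-T)\circ F+(T\circ F-T\circ T)$ is small. Next, modify the polar coordinates $\chi_i$ by a radial cut-off near $0$, so that their first two derivatives are bounded independently of $m$. With $\psi=\chi_i$ we find that $\chi\circ F^2-\chi\circ T^2$ is small. The claim follows from the bounds for $T^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conv}]
Apply Lemma~\ref{lem:scalar}(ii) to the length of each row. For every $V_0\in\Omega$ there is a pattern $r$ with $V_t\in\mathcal N(h^t(r))$ for all large $t$, where $h$ acts entrywise.

\textbf{Step 1: the pattern is almost surely attracting.} Suppose $r$ has an expanding coordinate. Let $\Gamma$ be the closed set of points whose $F^2$-orbit stays in $\mathcal N(r)$. If two points of $\Gamma$ have $\mathsf u>\mathsf s+\mathsf c$, then Lemma~\ref{lem:compare} gives $\mathsf u^+\ge(1+\kappa/2)\mathsf u>\mathsf s^++\mathsf c^+$ for small $\epsilon_0$. Iterating contradicts boundedness. So on $\Gamma$ the expanding coordinates are determined by the others, and $\Gamma$ is null by Fubini's theorem in polar coordinates. There are finitely many patterns, and each $F^{-t}(\Gamma)$ is null by Lemma~\ref{lem:null}.

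\textbf{Step 2: a dichotomy.} Let $r$ be attracting and $\Xi_t=V_{t+2}-V_t$. For large $t$, let $\mathsf s_t,\mathsf c_t$ be the distances between $V_t$ and $V_{t+2}$, and let $z^t$ be the residual vector of $V_t$. We have $|z^{t+2}-z^t|\le C\mathsf s_t$ and $\mathsf c_t\le C\|\Xi_t\|$. So there is a constant $\beta\in(0,1]$ such that
\begin{equation}\label{eq:cone}
\mathsf s_t\le\beta\mathsf c_t
\end{equation}
implies $|z^{t+2}-z^t|\le\frac12\|\Xi_t\|$. Take $4C\epsilon_0\le\kappa\beta$, with $C$ as in Lemma~\ref{lem:compare}. If \eqref{eq:cone} holds at time $t$, then
\[
\mathsf s_{t+2}\le((1-\kappa)\beta+2C\epsilon)\mathsf c_t\le\beta(1-2C\epsilon)\mathsf c_t\le\beta\mathsf c_{t+2}.
\]
If it fails at time $t$, then $\mathsf s_{t+2}\le(1-\kappa/2)\mathsf s_t$.

Suppose \eqref{eq:cone} fails for all large $t$ of one parity. Then $\|\Xi_t\|$ decays geometrically along that parity, and hence for all $t$ because $F$ is Lipschitz on $\Omega$. In this case $V_{2t}$ converges. The only other possibility is that \eqref{eq:cone} holds for all large $t$.

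\textbf{Step 3: descent inside the cone.} Assume the latter, and consider the edge coupling
\[
\mathcal A(V,V')=L(V)+L(V')-\tfrac12\ip{V-V'}{K^{-1}(V-V')}.
\]
Let $Y_t=(V_t,V_{t+1})$ for even $t$ and $Y_t=(V_{t+1},V_t)$ for odd $t$. At $Y_t$, the partial gradient in the slot of $V_t$ vanishes and the other equals $-K^{-1}\Xi_t$. Thus $\|\nabla\mathcal A(Y_t)\|\le2\|\Xi_t\|$, while $\|Y_{t+1}-Y_t\|=\|\Xi_t\|$.

For one row with $\tilde v=v+\xi$, we have $\frac14(\tilde z^2-z^2)-z\ip v\xi=\frac14(\tilde z-z)^2+\frac12z|\xi|^2$. Together with $K^{-1}(V_t-V_{t+1})=W_t$, this gives the exact identity
\[
\mathcal A(Y_t)-\mathcal A(Y_{t+1})=\tfrac12\ip{\Xi_t}{(K^{-1}-\diag(z^t))\Xi_t}-\tfrac14|z^{t+2}-z^t|^2 .
\]
Since $K^{-1}\succeq\frac34I$ and $z_i^t\le\frac12$, the right side is at least $\frac1{16}\|\Xi_t\|^2$. By Theorem~\ref{aux:ama}, the bounded sequence $Y_t$ converges.

\textbf{Step 4: the limit.} In both cases the orbit converges to a cycle. By (a), $\ip{v_i}{v_i'}\ge(1-z_i)|v_i|^2-C\epsilon>0$, so the cycle is regular. The claims for $a_i>1$ follow from (b). By Lemma~\ref{lem:null}, the limit is not unstable for almost every $V_0$.
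\end{proof}

\subsubsection*{Narrow networks and uniqueness}
\begin{lemma}\label{lem:narrow}
Let $m\ge2$. A cycle with the properties in Lemma~\ref{lem:conv} has $S=\{i:a_i>1\}$. If in addition $\rank W_S<m$ and $\Delta_j\ne0$ for all $j\notin S$, then $N\succeq0$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:index} with $\mathcal Y=\R^{n\times m}$. Put $\zeta=\xi-\xi'$. Then $Q=\sum_iq_i-\ip{\zeta}{K^{-1}\zeta}$, where
\[
q_i=z_i|\xi_i|^2+2\ip{v_i}{\xi_i}^2+z_i'|\xi_i'|^2+2\ip{v_i'}{\xi_i'}^2 .
\]
We restrict each pair $(\xi_i,\xi_i')$ to a subspace on which $\zeta_i$ is still arbitrary.

\emph{Case $i\in S$.} Split vectors into components parallel and orthogonal to $v_i$. The parallel components $\alpha,\alpha'$ contribute $\mu\alpha^2+\mu'\alpha'^2$, with $\mu=3x^2-a_i$ and $\mu'=3x'^2-a_i$. By \eqref{eq:ellipse}, $\mu+\mu'=a_i+3p_i>0$ and $\mu\mu'=(a_i+3p_i)(a_i-3\delta_i^2)$. Impose $\mu\alpha+\mu'\alpha'=0$, and use \eqref{eq:square} for the orthogonal components. This gives
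\[
q_i=\Sigma_i(\zeta_i)-|x'\xi_i^\perp-x\xi_i'^\perp|^2,\qquad \Sigma_i(\zeta_i)=(a_i-3\delta_i^2)|\zeta_i^\parallel|^2+p_i|\zeta_i^\perp|^2 .
\]
The vector $x'\xi_i^\perp-x\xi_i'^\perp$ supplies $m-1$ coordinates independent of $\zeta_i$.

\emph{Case $i\notin S$ and $\Delta_i\ne0$.} The vectors $v_i,v_i'$ are distinct, have equal length and have positive inner product, so they are linearly independent. Choose $\xi_i$ linearly in $\zeta_i$ with $\ip{v_i}{\xi_i}=0$ and $\ip{v_i'}{\xi_i-\zeta_i}=0$. Then $q_i=\Sigma_i:=0$.

\emph{Case $i\notin S$ and $\Delta_i=0$.} Take $\xi_i=-\xi_i'=\zeta_i/2$. Then $q_i=\Sigma_i(\zeta_i):=\ip{v_i}{\zeta_i}^2$.

Let $B(\zeta)=\ip{\zeta}{K^{-1}\zeta}-\sum_i\Sigma_i(\zeta_i)$. Since the cycle is not unstable, Lemma~\ref{lem:index} yields
\begin{equation}\label{eq:count}
(m-1)|S|+n_+(B)\le nm .
\end{equation}
Let $\mathcal R$ consist of all $\zeta$ such that $\zeta_i$ is parallel to $v_i$ whenever $a_i>1$. Its dimension is $nm-(m-1)k$. On $\mathcal R$ we have $\Sigma_i(\zeta_i)\le(1-\gamma)|\zeta_i|^2$ for every $i$. For $a_i<1$ this holds because $\Sigma_i(\zeta_i)\le a_i|\zeta_i|^2$ in all three cases. For $a_i>1$ it holds because $a_i-3\delta_i^2\le2-a_i$. As $K^{-1}\succeq(1+\epsilon)^{-1}I$, the form $B$ is positive definite on $\mathcal R$ for small $\epsilon_0$. Now \eqref{eq:count} gives $|S|\le k$. Hence $S=\{i:a_i>1\}$ and $n_+(B)=\dim\mathcal R$.

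Under the additional hypotheses, choose a unit vector $\mathbf e$ orthogonal to $v_i$ for all $i\in S$. For $u\in\R^n$ supported on $S$, put $\zeta=Ku\mathbf e^\top$. Since $\Sigma_j=0$ for $j\notin S$, this $\zeta$ is $B$-orthogonal to $\mathcal R$. Therefore
\[
0\ge B(\zeta)=u_S^\top(K_{SS}-K_{SS}PK_{SS})u_S .
\]
This says $P\succeq(K_{SS})^{-1}$, which is equivalent to $N\succeq0$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $K_{ii}=1$. For nonempty $S$, let $\mathcal F_S$ be the set of pairs $(N,M)$ of symmetric $S\times S$ matrices with $NM=0$, $M\ne0$, $N_{ii}<1$, and
\begin{equation}\label{eq:fibre}
K_{ij}=N_{ij}\quad(i\ne j),\qquad a_i=(1-N_{ii})^{-1}+(1-N_{ii})^2M_{ii}.
\end{equation}
Every regular cycle with oscillating set $S$ has $(N,W_SW_S^\top)\in\mathcal F_S$. Outside a null set of parameters $(K,a)$, the following hold for every nonempty $S$.
\begin{enumerate}[label=(\roman*),noitemsep]
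\item The set $\mathcal F_S$ is at most countable.
\item If $(N,M)\in\mathcal F_S$ and $l=\dim\ker N$, then $l(l+1)/2\le|S|$.
\item Every regular cycle with oscillating set $S$ has $\Delta_j\ne0$ for all $j\notin S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:structure}(i), since $1-N_{ii}=1/p_i$ and $a_i=p_i+\omega_i^2/p_i^2$.

Let $s=|S|$. The symmetric matrices of corank $l$ form a manifold of codimension $l(l+1)/2$. For each of them, the symmetric solutions $M$ of $NM=0$ form a space of dimension $l(l+1)/2$. So for each $l$ the pairs $(N,M)$ form a manifold of dimension $s(s+1)/2$. The right-hand sides of \eqref{eq:fibre} map it smoothly to a space of the same dimension. By Sard's theorem almost every fibre is discrete, which proves (i).

If $l(l+1)/2>s$, the matrices of corank $l$ form a manifold of dimension less than $s(s-1)/2$. Their off-diagonal parts then form a null set, which proves (ii).

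Finally, $\mathcal F_S$ does not depend on the column $K_{Sj}$ for $j\notin S$. By (i) and Fubini's theorem, for almost all parameters $MK_{Sj}\ne0$ for every $(N,M)\in\mathcal F_S$. Since $\Delta_j=W_S^\top K_{Sj}$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemmas~\ref{lem:conv} and \ref{lem:narrow}. For the rest we may assume $k\ge1$. If $m>n$, Lemma~\ref{lem:wide} gives $N\succeq0$. In the generic case, $\rank W_S\le l=\dim\ker N$ and $l(l+1)/2\le k<m(m+1)/2$. So Lemmas~\ref{lem:generic}(iii) and \ref{lem:narrow} give $N\succeq0$, and also $\rank G\le\sqrt{2k}$. In both cases the limit is a Max-Cut cycle by Lemma~\ref{lem:structure}(ii).

From $N_{ii}\ge0$ we get $1\le p_i\le a_i$ and $\delta_i^2\le a_i-1$. With Lemma~\ref{lem:conv}, this puts $\omega_i=p_i\delta_i$ in $[\sqrt{2\gamma/3},1]$. Row $i$ of $NW_S=0$ gives $N_{ii}\omega_i\le\epsilon$. Hence $0\preceq N\preceq C\epsilon I$ and $p_i=1+O(\epsilon)$. The estimate for $\omega_i=p_i\sqrt{a_i-p_i}$ follows.

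Now take two such limit cycles, possibly of different widths, and mark the second with tildes. Put $e_i=N_{ii}-\tilde N_{ii}$, so that $N\tilde W_S=\diag(e)\tilde W_S$. Apply $N^2\preceq C\epsilon N$ to $\tilde W_S$, and then exchange the two cycles. With the same constant $C$ we obtain
\[
\sum_ie_i^2\tilde\omega_i^2\le C\epsilon\sum_ie_i\tilde\omega_i^2,\qquad \sum_ie_i^2\omega_i^2\le-C\epsilon\sum_ie_i\omega_i^2 .
\]
The quantity $\omega_i^2=p_i^2(a_i-p_i)$ is a Lipschitz function of $N_{ii}$. Adding the two inequalities therefore gives $\gamma|e|^2\le C\epsilon|e|^2$. For small $\epsilon_0$ this forces $e=0$. So the two cycles share $N$ and $\omega$, which completes (ii).

Let $M=W_SW_S^\top$ and $\tilde M=\tilde W_S\tilde W_S^\top$. They have the same diagonal, so the whole segment from $(N,M)$ to $(N,\tilde M)$ lies in $\mathcal F_S$. For generic parameters $\mathcal F_S$ is countable. Hence $M=\tilde M$, which completes (iii).
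\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) A regular cycle with $S=\{1,2\}$ has $N_{ii}=1-1/p_i<1-1/a\le|K_{12}|$ for both $i$. So $N\not\succeq0$, and Lemmas~\ref{lem:wide} and \ref{lem:null} apply.

(ii) Apply Theorem~\ref{aux:flip} to $h_a^2$ at $a_0=\sqrt5-1$. For $a$ slightly above $a_0$, the map $h=h_a$ has a 4-cycle $(x_t)_{t\in\mathbb Z/4}$ with multiplier $\lambda\in(0,1)$. As $a\downarrow a_0$, we have $x_0,x_2\to r_-$ and $x_1,x_3\to r_+$.

Write $v_i$ in polar coordinates $(r_i,\varphi_i)$, with $r$ near $r^*=(x_1,x_2,x_3)$. One step adds
\[
\sum_{j\ne i}K_{ij}\frac{h(r_j)-r_j}{h(r_i)}\sin(\varphi_j-\varphi_i)+O(\rho^2)
\]
to $\varphi_i$. So $F^4$ has the analytic form $r\mapsto h^4(r)+O(\rho)$, $\varphi\mapsto\varphi+\rho\Phi(r,\varphi,\rho)$, where
\[
\Phi_i(r^*,\varphi,0)=\sum_{j\ne i}J_{ij}\sin(\varphi_j-\varphi_i),\qquad J_{ij}=(-1)^{i-j}C_{j-i},\qquad C_l=\sum_{t\in\mathbb Z/4}\frac{x_{t+l}-x_{t+l-1}}{x_t}.
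\]
As $a\downarrow a_0$, every $J_{ij}$ tends to $-2(a_0-1)$. In this limit three equally spaced angles form a zero of $\Phi$. The Jacobian of the induced field on the angle differences $\psi=(\varphi_2-\varphi_1,\varphi_3-\varphi_1)$ is $-3(a_0-1)I$ there. So for $a$ near $a_0$ there are nearby angles at which all $\Phi_i(r^*,\varphi,0)$ have a common value $\Theta$, and the Jacobian $A$ is close to $-3(a_0-1)I$.

We claim that $\Theta\ne0$. Otherwise each of the three equations $\Phi_i=0$ equates two terms. Multiplying them and cancelling the nonzero sines gives $J_{12}J_{23}J_{31}=J_{13}J_{21}J_{32}$. Since $C_2=C_{-2}\ne0$ and $C_{\pm1}>0$, this means $C_1=C_{-1}$. But with $d_t=x_{t+2}-x_t\neq0$,
\[
C_1-C_{-1}=\frac{d_0(d_0-d_1)}{x_0x_2}+\frac{d_1(d_0+d_1)}{x_1x_3}>0,
\]
because $d_1/d_0\to h'(r_-)=(3-\sqrt5)/2\in(0,1)$.

Fix such an $a$. By rotation invariance, $F^4$ induces a map on $(r,\psi)$. Divide its angular fixed-point equations by $\rho$. At $\rho=0$ the resulting system has a block triangular Jacobian, with invertible blocks $(\lambda-1)I$ and $A$. So there is a fixed point depending analytically on $\rho$. The derivative of the map there is
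\[
\begin{pmatrix}\lambda I+O(\rho)&O(\rho)\\O(\rho)&I+\rho A+O(\rho^2)\end{pmatrix}.
\]
For small $\rho>0$ it contracts the norm $\sqrt\rho\,|r|+|\psi|$, so the fixed point is attracting. On its basin, $V_{4t}V_{4t}^\top$ converges.

At the fixed point, $F^4$ rotates all rows by $\vartheta(\rho)=\rho\Theta+O(\rho^2)$. This function is analytic and nonconstant, so $\vartheta/\pi$ is irrational outside a countable set of $\rho$. For such $\rho$ and every integer $q\ge1$, the difference $V_{4(t+q)}-V_{4t}$ does not tend to $0$ on the basin.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:app}}
\begin{proof}[Proof of Theorem~\ref{thm:net}]
We have $|v_i|^2=c\,g(\U;X_i)$, so $z_i=c(g(\U;X_i)-y_i)$ and
\[
\eta\nabla\ell(\U)=\X^\top\diag(z)\X\U .
\]
Multiplying the update by $\X$ gives \eqref{eq:F}. The map $\U\mapsto V$ is linear and onto, so it pulls null sets back to null sets. The part of $\U$ orthogonal to the inputs never changes, and the remaining part is determined by $V$. This proves (i).

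The gradient is a fixed multiple of $\X^\top W$, so its squared norm is proportional to $\sum_{i,j}K_{ij}\ip{w_i}{w_j}$. The training predictions determine every $|w_i|$. A network with the same predictions therefore gives a feasible point of \eqref{eq:sdp}, and (ii) follows for $\U$. It follows for $\U'$ because $W'=-W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
Convergence gives $\hat y(X)=\frac12(g(\U;X)+g(\U';X))$. For $i\notin S$ both residuals vanish. For $i\in S$, \eqref{eq:ellipse} gives $\frac12(x^2+x'^2)=b_i-\frac12\delta_i^2$, and $\delta_i^2=c\,g(\U-\U';X_i)$. In both settings we proved $N\succeq0$, so Lemma~\ref{lem:structure}(ii) completes (i).

For (ii), \eqref{eq:ellipse} gives $v_i-v_i'=\delta_iw_i/\omega_i$ and $v_i+v_i'=\sigma_i\tau_iw_i/\omega_i$. The formula follows from the parallelogram law. The proof of Theorem~\ref{thm:main} shows that $G$ and $N$, and hence $\delta_i$ and $\tau_i$, depend only on $(K,a)$.
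\end{proof}

\section{Auxiliary results}
The Schwarzian derivative of $h$ is $h'''/h'-\frac32(h''/h')^2$, defined where $h'\ne0$. A point $y$ is \emph{chain recurrent} if for every $\nu>0$ there are $y=y_0,y_1,\dots,y_q=y$, with $q\ge1$ and $|y_{j+1}-h(y_j)|<\nu$.

\begin{theorem}\label{aux:1d}
Let $h$ be a continuous map of a compact interval $I$ into itself.
\begin{enumerate}[label=(\roman*)]
\item \textup{(Sharkovskii; see \citealp[Section II.1]{dmvs}.)} If $h$ has a periodic point that is not fixed, then it has a point of period $2$.
\item \textup{(Singer; see \citealp[Theorem II.6.1]{dmvs}.)} Suppose $h$ is $C^3$ with negative Schwarzian derivative. For every attracting periodic orbit, some component of its basin that meets the orbit contains a critical point of $h$ or an endpoint of $I$.
\item \textup{\citep{bf}} If the set of periodic points of $h$ is closed, then every chain recurrent point is periodic.
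\end{enumerate}
\end{theorem}

\begin{theorem}[Theorem 3.2 in \citealp{ama}]\label{aux:ama}
Let $\mathcal A$ be real analytic on a Euclidean space, and let $\sigma>0$. Suppose that for all $t$,
\[
\mathcal A(Y_t)-\mathcal A(Y_{t+1})\ge\sigma\|\nabla\mathcal A(Y_t)\|\,\|Y_{t+1}-Y_t\|,
\]
and that $\mathcal A(Y_{t+1})=\mathcal A(Y_t)$ implies $Y_{t+1}=Y_t$. Then either $\|Y_t\|\to\infty$ or $Y_t$ converges.
\end{theorem}

\begin{theorem}[Period doubling; Theorem 3.5.1 in \citealp{gh}]\label{aux:flip}
Let $\phi_a$ be a smooth family of real maps with a smooth branch of fixed points $x(a)$. Suppose that at $a=a_0$ the multiplier $\phi_a'(x(a))$ equals $-1$ and has negative derivative in $a$. Suppose also that $\phi_{a_0}$ has negative Schwarzian derivative at $x(a_0)$. Then for $a$ slightly above $a_0$, the map $\phi_a$ has an orbit of period $2$ with multiplier in $(0,1)$, and this orbit tends to $x(a_0)$ as $a\downarrow a_0$.
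\end{theorem}

\end{document}
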